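\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Kol}{\mathrm K}
\newcommand{\Was}{\mathrm W}
\newcommand{\Edg}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\uL}{u_{\mathrm{line}}}
\newcommand{\uP}{u_{\mathrm{plane}}}

\title{Sharp Approximation of Uniform Random Rotations\\ by Multi-Stage Hadamard Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform random rotation of $\R^d$ is often replaced by a few stages of random sign flips and Walsh--Hadamard transforms. For two stages, Zilca and Mendelson bounded the worst-case error in the law of one normalized coordinate by $O(\sqrt{\log d/d})$, in both Kolmogorov and Wasserstein-1 distance. Ben-Basat et al.\ later removed the logarithm.

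We determine the order of the error in both metrics for every fixed number $r\ge3$ of stages and every fixed number of coordinates. It is $d^{-(r-1)/2}$ for one coordinate and $d^{-\lfloor (r-1)/2\rfloor}$ for the joint law of two or more. In particular, three stages achieve error $\Theta(1/d)$, below the Berry--Esseen scale. For two stages we find the exact asymptotic constants: the worst-case coordinate distances are asymptotic to $3/(2\sqrt{2\pi d})$ and $1/\sqrt{2d}$, respectively. On the negative side, the worst-case Wasserstein-1 distance between the full two-stage output and the uniform spherical law converges to $\sqrt{2-2/\sqrt\pi}\approx0.9336$.
\end{abstract}

\section{Introduction}

Many algorithms for quantization, hashing, and dimension reduction begin by rotating their input at random \cite{AC,AILRS,DRIVE}. A Haar rotation sends every unit vector to a uniform point $X$ of the sphere $S^{d-1}$, which makes it convenient to analyze. Its quadratic cost leads implementations to use
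\[
T_r(u)=FD^{(r)}\cdots FD^{(2)}FD^{(1)}u,\qquad F=d^{-1/2}H,
\]
where $H$ is the Walsh--Hadamard matrix and the $D^{(l)}$ are independent diagonal matrices of independent uniform signs. This takes $O(rd\log d)$ operations.

Zilca and Mendelson \cite{ZM} compared $T_2(u)$ with $X$. They placed the worst-case distance between coordinates, scaled by $\sqrt d$, between constant multiples of $d^{-1/2}$ and $\sqrt{\log d/d}$. They also showed that the full-vector Wasserstein-1 distance tends to about $0.6358$ for a basis vector. Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy, and Vargaftik \cite{BKMPV} improved the coordinate bounds to $1.28/\sqrt d$ in Kolmogorov distance and $6.84/\sqrt d$ in Wasserstein-1 distance, measured against a standard normal.

Both papers apply a Berry--Esseen inequality to the last stage. Such an argument cannot give an error below order $d^{-1/2}$, however many stages are used. This leaves the following question.
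\begin{quote}
What is the true worst-case error, and how much does each further stage reduce it?
\end{quote}

\subsection{What we prove}

Let $\Delta_\Kol(d,r,q)$ and $\Delta_\Was(d,r,q)$ be the Kolmogorov and Wasserstein-1 distances between $q$ coordinates of $\sqrt d\,T_r(u)$ and of $\sqrt d\,X$, maximized over unit inputs and choices of coordinates. Theorem~\ref{thm:main} shows that for fixed $r\ge3$ and $q$ both have order
\[
d^{-(r-1)/2}\quad\text{if }q=1,\qquad\qquad d^{-\lfloor (r-1)/2\rfloor}\quad\text{if }q\ge2 .
\]
The first cases are displayed below. The column $r=2$ was known \cite{ZM,BKMPV}.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $r=2$ & $r=3$ & $r=4$ & $r=5$ & $r=6$\\
\midrule
$q=1$ & $d^{-1/2}$ & $d^{-1}$ & $d^{-3/2}$ & $d^{-2}$ & $d^{-5/2}$\\
$q\ge2$ & $1$ & $d^{-1}$ & $d^{-1}$ & $d^{-2}$ & $d^{-2}$\\
\bottomrule
\end{tabular}
\end{center}

For two stages, Theorems~\ref{thm:two} and~\ref{thm:full} evaluate asymptotically all three worst-case quantities bounded in \cite{ZM}:
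\[
\sqrt d\,\Delta_\Kol(d,2,1)\to\frac{3}{2\sqrt{2\pi}}\approx0.5984,\qquad
\sqrt d\,\Delta_\Was(d,2,1)\to\frac1{\sqrt2}\approx0.7071,
\]
\[
\sup_{u\in S^{d-1}}W_1(T_2(u),X)\to\sqrt{2-2/\sqrt\pi}\approx0.9336 .
\]
The first limit is attained by an input with four equal nonzero entries. The other two are attained by an input with two.

\subsection{Why this matters}

The results give a precise account of what a stage buys. Passing from two stages to three costs one more transform, squares the one-coordinate error, and extends the guarantee to blocks of coordinates. A fourth stage helps single coordinates again, but leaves the worst-case order for pairs unchanged. The bounds for blocks also address, for any fixed block size, the question about joint laws raised in \cite{ZM}.

\subsection{Limitations}

We keep $r$ and $q$ fixed and do not track the constants in Theorem~\ref{thm:main}. The two-stage coordinate constants are limits, so the explicit bounds of \cite{BKMPV} are still the ones to use at a given finite $d$. Our coordinate proofs use the group structure of the Walsh--Hadamard matrix and do not cover arbitrary Hadamard matrices.

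\section{Related work}

\paragraph{Distributional approximation}
The closest papers are \cite{ZM,BKMPV}. We take from \cite{ZM} the use of atoms and of distance to the support as lower-bound witnesses, and the sign coupling for the full vector. Besides the bounds quoted above, \cite{BKMPV} shows that two stages can fail for blocks of coordinates. It also shows that three stages reproduce the Gaussian distortion of a fixed codebook up to $O(d^{-1/2})$.

\paragraph{Guarantees for particular algorithms}
The flattening effect of one stage goes back to Ailon and Chazelle \cite{AC}. Three stages are used for hashing in \cite{AILRS}. Sun and Xu \cite{SX} prove an embedding theorem for three stages that fails for two. Quantizers with one stage are analyzed in \cite{DRIVE,FIKKP}.

\paragraph{Rates below the Berry--Esseen scale}
Klartag and Sodin \cite{KS} showed that a weighted sum of $d$ independent variables is within $O(1/d)$ of normal for most weight vectors on the sphere. Following Rudelson and Vershynin \cite{RV}, they also control the characteristic function by the distance from multiples of the weight vector to $\Z^d$. We use this device throughout. Our task is to establish such arithmetic control for the discrete weights generated by Hadamard stages, for every input and up to the largest possible frequency. Edgeworth expansions, Fourier smoothing, and the smoothing of a lattice sum by a uniform variable are classical \cite[Chapter~XVI]{Feller}.

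\paragraph{Moment matching}
Nakata, Hirche, Koashi, and Winter \cite{NHKW} proved that random diagonal unitaries in two Fourier-related bases form a tensor product expander. Estimate \eqref{eq:gap} below is an analogue of their theorem for real signs.

\section{Setup and preliminaries}

Let $d=2^m$. We index coordinates by $\mathbb F_2^m$, identified with $\{0,\dots,d-1\}$ by binary expansion, so that $H_{ij}=\chi_j(i)=(-1)^{i\cdot j}$. The letter $D$ denotes a random sign diagonal, and $|\cdot|$ is the Euclidean norm. Two inputs play a special role:
\[
\uL=\frac{e_0+e_1}{\sqrt2},\qquad \uP=\frac{e_0+e_1+e_2+e_3}{2}.
\]
Positive constants $c,C$ may change between occurrences. They never depend on $d$, the input, or the chosen coordinates.

\subsection{Probability metrics}

For a signed measure $\nu$ on $\R^q$ with total mass zero and finite first moment, put
\[
\|\nu\|_\Kol=\sup_{x\in\R^q}\bigl|\nu\{y:y_1\le x_1,\dots,y_q\le x_q\}\bigr|,\qquad
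\|\nu\|_\Was=\sup_{f\ 1\text{-Lipschitz}}\Bigl|\int f\,d\nu\Bigr| .
\]
Both are norms. Applied to the difference of two laws, they give the Kolmogorov distance $\Kol$ and the Wasserstein-1 distance $W_1$. We write $\|\cdot\|_*$ and $\Delta_*$ in statements that hold for both.

\subsection{Flattening by one stage}

Call a unit vector $x$ \emph{flat} if $\|x\|_\infty\le(\log d)/\sqrt d$. For any unit $x$, each coordinate of $HDx$ is a Rademacher sum of variance one and fourth moment at most $3$. The inequalities of Khintchine, Jensen, and Hoeffding therefore give, for $x'=FDx$ and $p>0$,
\begin{equation}\label{eq:flat}
\E|\sqrt d\,x_i'|^p\le C_p,\qquad \E\bigl(d\|x'\|_4^4\bigr)^p\le C_p,\qquad
\Prob(x'\text{ is not flat})\le2de^{-(\log d)^2/2}.
\end{equation}

\subsection{Distance to the integer lattice}

For $V\subseteq\mathbb F_2^m$ and $y\in\R^d$, define
\[
Q_V(y)=\sum_{i\in V}\dist(y_i,\Z)^2,
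\]
and write $Q$ when $V=\mathbb F_2^m$. The function $\sqrt{Q_V}$ is even and subadditive. For a unit vector $x$ we have
\begin{equation}\label{eq:Q}
\prod_{i\in V}|\cos\pi y_i|\le e^{-Q_V(y)},\qquad\qquad
Q(\tau x)\ge\tfrac34\tau^2\quad\text{if }|\tau|\le\frac1{4\|x\|_4^2}.
\end{equation}
The first bound follows from $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$. For the second, the coordinates with $|\tau x_i|>1/2$ contribute at most $4\tau^2\|x\|_4^4\le1/4$ to $|x|^2$.

Let $V$ be a coset of a subgroup of index at most $2^q$. Call a set $J$ of indices \emph{$V$-orthogonal} if the $\chi_j$, $j\in J$, are pairwise orthogonal on $V$. Every set of indices has a $V$-orthogonal subset of relative size at least $2^{-q}$: keep one element from each coset of the annihilator of the subgroup that the set meets. The following lemmas hold for every such $V$ and are proved in Appendix~\ref{app:lattice}. The first creates distance from the lattice, and the second carries it through a stage.

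\begin{lemma}\label{lem:create}
Let $J$ be a $V$-orthogonal set of size $n$. If $|y_j|\ge\theta>0$ on $J$ and $\sum_{j\in J}|y_j|\le1/4$, then
\[
\Prob\bigl(Q_V(HDy)<|V|n\theta^2/4\bigr)\le e^{-n/8}.
\]
\end{lemma}

\begin{lemma}\label{lem:carry}
Let $L\ge1$ be an integer, $N=2^{2L+1}$, and $\gamma=Q(Ny)>0$. Then
\[
\Prob\bigl(Q_V(HDy)<2^{-q-1}N^{-2}\gamma\bigr)\le(2^qL/\gamma)^L .
\]
\end{lemma}

\section{Positive results: the exact order for three or more stages}

For distinct indices $k=(k_1,\dots,k_q)$, let $\mu_{u,k}$ be the law of $\sqrt d\,([T_r(u)]_{k_a})_{a\le q}$. Let $\bar\mu$ be the law of $\sqrt d\,(X_{k_a})_{a\le q}$. Thus
\[
\Delta_*(d,r,q)=\sup_{u\in S^{d-1}}\ \max_k\ \|\mu_{u,k}-\bar\mu\|_* .
\]

\begin{theorem}[Exact order of approximation]\label{thm:main}
Fix $r\ge3$ and $q\ge1$. There are $c,C>0$, depending only on $r$ and $q$, such that the following hold in both metrics for all sufficiently large powers of two $d$.
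\begin{enumerate}
\item[(i)] If $q=1$, then $c\,d^{-(r-1)/2}\le\Delta_*(d,r,1)\le C\,d^{-(r-1)/2}$.
\item[(ii)] If $q\ge2$, then $c\,d^{-\lfloor(r-1)/2\rfloor}\le\Delta_*(d,r,q)\le C\,d^{-\lfloor(r-1)/2\rfloor}$.
\end{enumerate}
\end{theorem}

\subsection{Interpretation}

There are two obstructions to approximation. For a basis input, the normalized output lies on a lattice of spacing $d^{-(r-1)/2}$. For the input $\uL$, coordinates $0$ and $1$ agree up to sign after two stages, and a trace of this dependence returns after every even number of stages. The theorem says that these two effects account for the entire order of the error.

\subsection{Proof roadmap}

We compare each law with its own Edgeworth expansion, a smooth signed measure determined by finitely many moments. At low frequencies their Fourier transforms agree by Taylor's theorem. At high frequencies both are negligible: by Lemma~\ref{lem:carry}, each stage enlarges the range in which this holds by a factor of order $\sqrt d$. Smoothing then bounds the distance to the expansion by $Cd^{-(r-1)/2}$. What remains is a comparison of moments, supplied by the next lemma, whose proof is in Appendix~\ref{app:moments}.

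\begin{lemma}\label{lem:moments}
Fix $r\ge3$ and $n\ge1$. For every unit $u$ and all indices $k_1,\dots,k_{2n}$, with repetitions allowed,
\[
d^n\,\Bigl|\E\prod_{a=1}^{2n}[T_r(u)]_{k_a}-\E\prod_{a=1}^{2n}X_{k_a}\Bigr|\le C\,d^{-\lfloor(r-1)/2\rfloor}.
\]
If all the indices are equal, the bound $Cd^{-(r-1)/2}$ holds.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Common notation}
Put $A=(2q+2)r$ and $M=8(A+1)$. For a compactly supported law $\mu$ on $\R^q$, let $P_\mu(t)$ consist of the terms of degree less than $M$ in the Taylor series of $e^{|t|^2/2}\widehat\mu(t)$. Let $\Edg\mu$ be the signed measure with Fourier transform $e^{-|t|^2/2}P_\mu(t)$. It has the same moments of order less than $M$ as $\mu$. Its density is the standard normal density times a polynomial of degree less than $M$, whose coefficients are fixed linear functions of those moments. The main step is to prove
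\begin{equation}\label{eq:edge}
\|\mu_{u,k}-\Edg\mu_{u,k}\|_*\le Cd^{-(r-1)/2}.
\end{equation}

Write $x^{(l)}=T_l(u)$, $v=x^{(1)}$, and $w=x^{(r-1)}$. Let $\mu^v$ be the law of the $q$ normalized coordinates given $v$. By \eqref{eq:flat}, its moments of order less than $M$ are bounded uniformly in $v$, so $\|\mu^v-\Edg\mu^v\|_*\le C$. Nonflat $v$ therefore contribute negligibly to \eqref{eq:edge}. We now fix a flat $v$ and condition on it.

For a unit $\omega\in\R^q$ put $b_i=\sum_a\omega_a\chi_{k_a}(i)$. Then $|b_i|\le\sqrt q$ and $\sum_ib_i^2=d$. Averaging over $D^{(r)}$ gives
\begin{equation}\label{eq:cf}
\widehat{\mu^v}(s\omega)=\E\prod_i\cos(sb_iw_i),\qquad s\ge0 .
\end{equation}

\paragraph{Low frequencies}
Define $\sigma^2=\sum_ib_i^2w_i^2$ and $\rho>0$ by $\rho^4=(\sigma^2-1)^2+\sum_ib_i^4w_i^4$. Since $|\log\cos\zeta+\zeta^2/2|\le C|\zeta|^4$ for complex $|\zeta|\le1$, the entire function
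\[
z\mapsto e^{z^2/2}\prod_i\cos(zb_iw_i)=\sum_{j\ge0}c_jz^j
\]
is bounded by $C$ on $|z|\le1/\rho$. Cauchy's estimate gives $|c_j|\le C\rho^j$. Hence
\begin{equation}\label{eq:taylor}
\Bigl|\prod_i\cos(sb_iw_i)-e^{-s^2/2}\sum_{j<M}c_js^j\Bigr|\le C(s\rho)^M\qquad\text{for all }s\ge0.
\end{equation}
For $s\rho\le1/2$ this follows by summing the tail of the series. For $s\rho>1/2$ each term on the left obeys the bound separately.

We claim that $\E\rho^M\le Cd^{1-M/4}$. The term $\sum_ib_i^4w_i^4\le q^2\|w\|_4^4$ is covered by \eqref{eq:flat}. For the other term,
\[
\sigma^2-1=\sum_{a\ne a'}\omega_a\omega_{a'}\sum_i\chi_{k_a+k_{a'}}(i)w_i^2 .
\]
Let $x=x^{(r-2)}$ and let $\lambda$ be the diagonal of $D^{(r-1)}$. For $p\ne0$,
\[
\sum_i\chi_p(i)w_i^2=\sum_j\lambda_j\lambda_{j+p}x_jx_{j+p}.
\]
Given $x$, this is a Rademacher sum over the disjoint pairs $\{j,j+p\}$, with variance at most $2\|x\|_\infty^2$. Thus $\E|\sigma^2-1|^{M/2}\le C\,\E\|x\|_\infty^{M/2}\le Cd^{1-M/4}$. The last step uses flatness of $v$ if $r=3$, and \eqref{eq:flat} otherwise. This proves the claim. Taking expectations in \eqref{eq:taylor} now yields
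\begin{equation}\label{eq:fourier}
\bigl|\widehat{\mu^v}(t)-\widehat{\Edg\mu^v}(t)\bigr|\le Cd^{-A}
\end{equation}
for $|t|\le d^{1/8}$.

\paragraph{High frequencies}
Put
\[
L=20A,\qquad N=2^{2L+1},\qquad \Lambda=\frac{(\sqrt d/N)^{r-2}}{4\sqrt q\,\|v\|_4^2}.
\]
For large $d$ we have $1\le\Lambda\le d^r$. We extend \eqref{eq:fourier} to $t=s\omega$ with $d^{1/8}\le s\le\Lambda$. In this range $\widehat{\Edg\mu^v}$ is $O(d^{-A})$ because of its Gaussian factor, so it suffices to bound \eqref{eq:cf}.

The function $i\mapsto b_i$ is constant on the cosets of a subgroup of index at most $2^q$. On one of them, say $V$, we have $|b_i|=b\in[1,\sqrt q]$. Set
\[
\tau_l=\frac{sb}\pi\Bigl(\frac N{\sqrt d}\Bigr)^{r-1-l}\qquad(1\le l\le r-1).
\]
Let $V_{r-1}=V$, let $V_l=\mathbb F_2^m$ for $l<r-1$, and put $\gamma_l=Q_{V_l}(\tau_lx^{(l)})$. By \eqref{eq:Q}, the absolute value of \eqref{eq:cf} is at most $\E e^{-\gamma_{r-1}}$.

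Let $l$ be the least index with $\tau_l\ge d^{1/10}$. It exists because $\tau_{r-1}\ge d^{1/8}/\pi$. We show that $\gamma_l\ge d^{1/20}$ outside an event of probability $Cd^{-A}$.

If $l=1$, this follows from \eqref{eq:Q}, since $s\le\Lambda$ implies $\tau_1\le1/(4\|v\|_4^2)$.

If $l\ge2$, minimality gives $\tau_l\le d^{3/5}$. Condition on $x^{(l-1)}$, which we may assume flat by \eqref{eq:flat}. At least $d/(2\log^2d)$ of its coordinates have square at least $1/(2d)$. On these coordinates, $y=\tau_ld^{-1/2}x^{(l-1)}$ satisfies
\[
\frac{\tau_l}{\sqrt2\,d}\le|y_j|\le\frac{\tau_l\log d}{d}.
\]
The integer $n=\lfloor d/(4\tau_l\log d)\rfloor$ lies in $[d^{1/3},d^{9/10}]$, so we can choose a $V_l$-orthogonal set of $n$ such coordinates. As $\tau_lx^{(l)}=HD^{(l)}y$, Lemma~\ref{lem:create} gives $\gamma_l\ge c\tau_l/\log d\ge d^{1/20}$, except with probability $e^{-n/8}$.

For $l\le j<r-1$ we have $\tau_{j+1}x^{(j+1)}=HD^{(j+1)}y$ with $Ny=\tau_jx^{(j)}$. Apply Lemma~\ref{lem:carry} at each of these stages, conditionally on the preceding ones. Each application loses a constant factor and fails with probability at most $Cd^{-L/20}=Cd^{-A}$. Hence $\gamma_{r-1}\ge cd^{1/20}$ outside an event of probability $Cd^{-A}$, and \eqref{eq:fourier} holds for all $|t|\le\Lambda$.

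\paragraph{Smoothing}
Let $Z\in\R^q$ have independent coordinates with density proportional to $(\sin(z/(4q))/z)^4$. It has a finite second moment, and its characteristic function vanishes outside the unit ball. Put $\nu=\mu^v-\Edg\mu^v$, and let $\psi$ be the density of the convolution of $\nu$ with the law of $Z/\Lambda$. Fourier inversion and \eqref{eq:fourier} give $\|\psi\|_\infty\le Cd^{qr-A}$. Also $\int(1+|x|)^2|\psi|\le C$. Splitting at $|x|=d^r$, we obtain
\[
\int(1+|x|)\,|\psi(x)|\,dx\le Cd^{(2q+1)r-A}+Cd^{-r}\le Cd^{-r}.
\]
Convolution changes the integral of a $1$-Lipschitz function by at most $C/\Lambda$. Testing against such functions with $f(0)=0$ gives $\|\nu\|_\Was\le C/\Lambda$.

For the other metric, let $\Gamma$ be the distribution function of $\nu$, and choose $a$ with $\Prob(\|Z\|_\infty\le a)=3/4$. The distribution function of $\mu^v$ is monotone, and that of $\Edg\mu^v$ is $C$-Lipschitz. Therefore $\Gamma(x+(a\mathbf 1-Z)/\Lambda)\ge\Gamma(x)-C/\Lambda$ when $\|Z\|_\infty\le a$. Averaging over $Z$,
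\[
\|\psi\|_1\ge\tfrac34\Gamma(x)-\tfrac14\|\nu\|_\Kol-C/\Lambda .
\]
Replacing $a\mathbf 1$ by $-a\mathbf 1$ gives the same inequality with $-\Gamma(x)$. Taking the supremum over $x$ shows that $\|\nu\|_\Kol\le C/\Lambda$. Finally we average over $v$. Since $\E\|v\|_4^2\le\sqrt{3/d}$, this proves \eqref{eq:edge}.

\paragraph{Upper bounds}
If $u$ is uniform on the sphere, so is $T_r(u)$. Averaging \eqref{eq:edge} over $u$ therefore gives the same estimate for $\bar\mu$. Consequently
\begin{equation}\label{eq:reduce}
\|\mu_{u,k}-\bar\mu\|_*=\|\Edg\mu_{u,k}-\Edg\bar\mu\|_*+O(d^{-(r-1)/2}).
\end{equation}
The measure $\Edg\mu_{u,k}-\Edg\bar\mu$ lies in a finite-dimensional space that does not depend on $d$, and it is determined there by its moments of order less than $M$. By equivalence of norms, the first term on the right of \eqref{eq:reduce} is comparable to the largest difference between such moments of $\mu_{u,k}$ and $\bar\mu$. Moments of odd total order vanish by symmetry. Lemma~\ref{lem:moments} now gives both upper bounds.

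\paragraph{The lattice lower bound}
For $u=e_0$, each normalized coordinate lies in $\delta\Z$ with $\delta=d^{-(r-1)/2}$. For $d\ge8$, the density of $Y=\sqrt d\,X_0$ is at least $\sqrt{5/(16\pi e)}$ on $[-1,1]$ \cite[Section~4]{ZM}. The Kolmogorov distance is thus at least $\frac12\Prob(0<Y<\delta)\ge c\delta$, and the Wasserstein-1 distance is at least $\E\dist(Y,\delta\Z)\ge c\delta$. Projection onto one coordinate increases neither distance. This proves the lower bound in (i), and in (ii) for odd $r$.

\paragraph{The dependence lower bound}
Let $r$ be even and $q\ge2$. Put $\beta_p(x)=\sum_ix_i^2x_{i+p}^2$. For a unit $x$ and $x'=FDx$, expanding the fourth moment gives, for all $i$ and $p$,
\[
d^2\,\E[(x_i')^2(x_{i+p}')^2]
=1+2\Bigl(\sum_j\chi_p(j)x_j^2\Bigr)^2-2\sum_jx_j^4
=1+2\sum_{p'\ne0}\chi_p(p')\beta_{p'}(x).
\]
This does not depend on $i$, so it also equals $d\,\E\beta_p(x')$. Let $u'=(e_0+e_2)/\sqrt2$, and consider the vectors $z^{(l)}=\E\beta(T_l(\uL))-\E\beta(T_l(u'))$. We have $z^{(0)}=(e_1-e_2)/2$, and $z^{(l+1)}=\frac2dHz^{(l)}$ whenever $z^{(l)}_0=0$. Both $z^{(0)}$ and $Hz^{(0)}$ vanish at index $0$, so $z^{(r)}=(4/d)^{r/2}z^{(0)}$.

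Take $k_1=0$ and $k_2=1$. The integrals of $y_1^2y_2^2$ under $\mu_{\uL,k}$ and $\mu_{u',k}$ differ by $d\,z^{(r)}_1=2^{r-1}d^{-(r-2)/2}$. One of them differs from the integral under $\bar\mu$ by at least half this amount. For that input, the first term on the right of \eqref{eq:reduce} is at least $cd^{-(r-2)/2}$ and dominates the second. This completes the proof. \qed

\section{Positive results: the exact constants for two stages}\label{sec:two}

\begin{theorem}[Sharp two-stage constants]\label{thm:two}
As $d\to\infty$ through powers of two,
\[
\sqrt d\,\Delta_\Kol(d,2,1)\to\frac3{2\sqrt{2\pi}},\qquad\qquad
\sqrt d\,\Delta_\Was(d,2,1)\to\frac1{\sqrt2}.
\]
The first limit is attained by $\uP$ and the second by $\uL$.
\end{theorem}

\subsection{Proof roadmap}

Given the first stage, a coordinate is a Rademacher sum with weights $HD^{(1)}u/\sqrt d$. An error of order $d^{-1/2}$ can occur only when the entries of $HD^{(1)}u$ concentrate near a lattice $h\Z$, and it is then at most proportional to $h$. We pass to a limit of the inputs and bound the mean of this random spacing by a parity argument. The mean is at most $\sqrt2$, with one exception for which it equals $3/2$. In the exceptional case the errors of two lattices reinforce each other at the origin, but partly cancel when integrated. This explains why the two metrics have different extremal inputs.

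\subsection{The limiting spacing}

Write $\eta=d^{-1/2}$. Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $a\in\R^d$ with $|a|^2=d$ and independent uniform signs $\varepsilon_i$, put
\[
S_a=\eta\sum_i\varepsilon_ia_i,\qquad \kappa(a)=\frac1d\sum_ia_i^4,\qquad
\Psi_a(x)=\sqrt d\,\bigl(\Prob(S_a\le x)-\Phi(x)\bigr).
\]

Consider any sequence of unit inputs $u^{(d)}$ with $d\to\infty$. List the absolute values of the entries of $u^{(d)}$ as $\alpha^{(d)}_1\ge\alpha^{(d)}_2\ge\cdots$, and let $\xi_j^{(d)}$ be the corresponding columns of $H$. For one infinite sequence $\lambda$ of independent uniform signs, the vector
\[
a=a^{(d)}(\lambda)=\sum_{j\le d}\lambda_j\alpha_j^{(d)}\xi_j^{(d)}
\]
has the law of $HD^{(1)}u^{(d)}$. Each normalized coordinate of $T_2(u^{(d)})$ is distributed as the mixture of the $S_a$ over $\lambda$, and $\E\kappa(a)\le3$.

View the $\xi_j^{(d)}$ as random signs on $\mathbb F_2^m$ with its uniform measure. The first $n$ of them are uniformly distributed on a subgroup of $\{\pm1\}^n$. By a diagonal argument, pass to a subsequence along which this subgroup is eventually constant for each $n$, and $\alpha_j^{(d)}\to\alpha_j$ for each $j$. The limiting laws define an orthonormal sequence of random signs $\xi_1,\xi_2,\dots$.

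If $\|\alpha\|_2<1$, set $h(\lambda)=0$. If $\|\alpha\|_2=1$, let $f_\lambda=\sum_j\lambda_j\alpha_j\xi_j$, which converges in $L^2$ for every $\lambda$. The zeros of
\begin{equation}\label{eq:limitQ}
\tau\mapsto\E_\xi\dist(\tau f_\lambda,\Z)^2
\end{equation}
form a proper closed subgroup of $\R$. Set $h(\lambda)=0$ if this subgroup is trivial, and otherwise write it as $h(\lambda)^{-1}\Z$ with $h(\lambda)>0$. In the latter case $h(\lambda)$ is the largest $h$ such that $f_\lambda\in h\Z$ almost surely. The function $h$ is measurable because \eqref{eq:limitQ} is jointly continuous in $(\tau,\lambda)$.

The next two lemmas are proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:smooth}
Let $U$ be an independent uniform variable on $[-1,1]$. Along the subsequence,
\[
\rho_d(\lambda):=\sqrt d\;\Kol\bigl(S_a+\eta h(\lambda)U,\,G\bigr)\to0
\]
in probability over $\lambda$.
\end{lemma}

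\begin{lemma}\label{lem:span}
Either $\E h\le\sqrt2$, or $h$ takes each of the values $1$ and $2$ with probability $1/2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Reduction to the normal law}
Let $Y=\sqrt d\,X_0$. Diaconis and Freedman \cite{DF} give $\Kol(Y,G)\le4/(d-4)$ for $d\ge8$. On the line, $W_1$ is the integral of the absolute difference of distribution functions. Using their bound on $|x|\le d^{1/4}$ and fourth moments elsewhere gives $W_1(Y,G)=O(d^{-3/4})$. We may therefore replace $Y$ by $G$ in both metrics.

For independent centered summands $\zeta_i$ of total variance one, the nonuniform Berry--Esseen inequality of Bikelis \cite{Bikelis} states that $|\Prob(\sum\zeta_i\le x)-\Phi(x)|\le C(1+|x|)^{-3}\sum\E|\zeta_i|^3$. By Cauchy--Schwarz it gives
\begin{equation}\label{eq:bikelis}
|\Psi_a(x)|\le C\sqrt{\kappa(a)}\,(1+|x|)^{-3}.
\end{equation}
Hence $\sqrt d\,\Kol(S_a,G)$ and $\sqrt d\,W_1(S_a,G)$ are bounded in $L^2$ as functions of $\lambda$, and so are uniformly integrable.

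\paragraph{Upper bounds}
As the sequence of inputs was arbitrary, it suffices to prove the bounds along the chosen subsequence. Let $S$ denote the mixture of the $S_a$. Since $|U|\le1$ and $\varphi\le1/\sqrt{2\pi}$,
\[
\sqrt d\,\Kol(S_a,G)\le\frac h{\sqrt{2\pi}}+\rho_d .
\]
Next, $\sqrt d\,|\Prob(S_a+\eta hU\le x)-\Phi(x)|$ is at most $\rho_d$. When $\eta h\le1$, it is also at most $C(\sqrt{\kappa(a)}+h)(1+|x|)^{-3}$ by \eqref{eq:bikelis}. Its integral therefore tends to zero in probability. Since $\E|U|=1/2$, we get $\sqrt d\,W_1(S_a,G)\le h/2+o(1)$ in probability. Convexity of the norms and uniform integrability give
\[
\limsup\sqrt d\,\Kol(S,G)\le\frac{\E h}{\sqrt{2\pi}},\qquad
\limsup\sqrt d\,W_1(S,G)\le\frac{\E h}2 .
\]
By Lemma~\ref{lem:span}, this proves the Kolmogorov upper bound. It also proves the Wasserstein upper bound outside the exceptional case.

\paragraph{The exceptional case}
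Suppose $h$ is uniform on $\{1,2\}$, and let $\Psi_{d,j}=\E[\Psi_a\mid h=j]$. Then
\begin{equation}\label{eq:local}
\sqrt d\,W_1(S,G)=\int_\R\frac18\int_0^4\bigl|\Psi_{d,1}+\Psi_{d,2}\bigr|(x+\eta y)\,dy\,dx .
\end{equation}
By \eqref{eq:bikelis}, $|\Psi_{d,j}(x)|\le C(1+|x|)^{-3}$. The average of $\Psi_a$ over any interval of length $2h\eta$ is $O(\rho_d+\eta)$, and is also $O(\sqrt{\kappa(a)})$. So the averages of $\Psi_{d,j}$ over intervals of length $2j\eta$ tend to zero uniformly.

Fix $x$. The functions $\Psi_{d,j}+\sqrt d\,\Phi$ are nondecreasing. By Helly's theorem, every subsequence has a further subsequence along which $\Psi_{d,j}(x+\eta y)\to\varphi(x)B_j(y)$ for almost every $y$, with $B_j(y)+y$ nondecreasing. Each $B_j$ has mean zero on every interval of length $2j$, and is therefore $2j$-periodic.

Let $s_j$ be the $2j$-periodic function equal to $j-y$ on $[0,2j)$. The derivative of $B_j(y)+y$ is a positive periodic measure of mass $2j$ per period. Normalize it on one period and average the translates of $s_j$ against it. The result has the same derivative and the same mean as $B_j$, so it equals $B_j$. By convexity, it suffices to bound the mean of $|B_1+B_2|$ when each $B_j$ is a single translate of $s_j$.

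The function $s_2-s_1$ takes the values $\pm1$ and changes sign under a shift by $2$. Pairing $y$ with $y+2$ shows that the mean of $|s_1(y-t)+s_2(y-t')|$ equals the mean of $\max\{1,|s_1(y-t)+s_1(y-t')|\}$. By convexity, this is at most the mean of $\max\{1,2|s_1|\}$, which is $5/4$.

Thus the integrand of the outer integral in \eqref{eq:local} has upper limit at most $\frac58\varphi(x)$. It is dominated by $C(1+|x|)^{-3}$, so Fatou's lemma gives $\limsup\sqrt d\,W_1(S,G)\le5/8<1/\sqrt2$.

\paragraph{Lower bounds}
Take $u=\uP$. If the product of the four relevant signs is $1$, then $|a_i|=2$ on a quarter of the coordinates and $a_i=0$ elsewhere. Otherwise $|a_i|=1$ for all $i$. Stirling's formula gives
\[
\Prob(S=0)\sim\frac12\sqrt{\frac8{\pi d}}+\frac12\sqrt{\frac2{\pi d}}=\frac3{\sqrt{2\pi d}},
\]
and $\Kol(S,G)\ge\Prob(S=0)/2$. For $u=\uL$, the variable $S$ is $\sqrt{2/d}$ times a sum of $d/2$ signs. It lies in $\delta\Z$ with $\delta=2\sqrt{2/d}$. Hence $W_1(S,G)\ge\E\dist(G,\delta\Z)\sim\delta/4=1/\sqrt{2d}$. \qed

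\section{Negative result: the worst-case global discrepancy}

Zilca and Mendelson found the limiting full-vector distance for a basis input and left the maximum over inputs undetermined. Their two arguments, combined with the sharp Khintchine inequality, determine it asymptotically.

\begin{theorem}[Worst-case full-vector distance]\label{thm:full}
For every power of two $d$ and every unit $u$,
\[
W_1(T_2(u),X)\le\sqrt{2-2/\sqrt\pi}.
\]
For $u=\uL$, the left side converges to the right side as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $v=FD^{(1)}u$. Since $F$ is an isometry preserving the law of $X$, the distance equals $W_1(D^{(2)}v,X)$.

Take $X$ independent of $v$ and set $X_i'=\operatorname{sign}(X_i)|v_i|$. Then $X'$ has the law of $D^{(2)}v$. Szarek's inequality \cite{Szarek} states that $\E|\sum_j\varepsilon_ju_j|\ge|u|/\sqrt2$, so $\E|v_i|\ge1/\sqrt{2d}$. A standard Gaussian vector is distributed as $X$ times an independent radius of mean at most $\sqrt d$, so $\E|X_i|\ge\sqrt{2/(\pi d)}$. Hence $\E\langle X,X'\rangle\ge1/\sqrt\pi$, and Jensen's inequality gives $\E|X-X'|\le\sqrt{2-2/\sqrt\pi}$.

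For $u=\uL$, the vector $D^{(2)}v$ has entries $\pm\sqrt{2/d}$ on one of the halves $I_\pm=\{i:\chi_1(i)=\pm1\}$ and vanishes on the other. The distance from $X$ to the set of such vectors is
\[
\Bigl(2-2\sqrt{2/d}\,\max_\pm\sum_{i\in I_\pm}|X_i|\Bigr)^{1/2},
\]
and its expectation is a lower bound for $W_1$. Write $X$ as a normalized Gaussian vector. By the law of large numbers, $\sqrt{2/d}\sum_{i\in I_\pm}|X_i|\to1/\sqrt\pi$ in probability for both halves. Bounded convergence completes the proof.
\end{proof}

\section{Scope and implications}

\subsection{Expected distortion of a block quantizer}

Let $\mathcal C\subset\R^q$ be a finite codebook in the ball of radius $B$, and let $\ell(x)=\min_{z\in\mathcal C}|x-z|^2$. The function $\ell(x)-|x|^2$ is $2B$-Lipschitz, and $|x|^2$ has mean $q$ under both $\mu_{u,k}$ and $\bar\mu$. Therefore
\[
\Bigl|\int\ell\,d\mu_{u,k}-\int\ell\,d\bar\mu\Bigr|\le2B\,\Delta_\Was(d,r,q).
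\]
Three stages thus match the expected distortion under a Haar rotation up to $O(1/d)$ for every input, and five stages match it up to $O(1/d^2)$. The same bounds hold for an average over blocks.

\subsection{Remaining questions}

We do not determine the leading constants for $r\ge3$, or how fast $q$ may grow with $d$. The worst-case full-vector distance for three or more stages is also not determined here.

\appendix

\section{Proofs of the lattice lemmas}\label{app:lattice}

In both proofs we fix the signs outside a $V$-orthogonal set $J$. Call $\lambda\in\{\pm1\}^J$ \emph{bad} if the event in the lemma occurs. If two bad vectors $\lambda,\lambda'$ differ exactly on $I\subseteq J$, the corresponding values of $HDy$ differ by
\[
g=2\sum_{j\in I}\lambda_jy_j\chi_j .
\]
By subadditivity of $\sqrt{Q_V}$, the value $Q_V(g)$ is less than four times the threshold in the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:create}]
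Here $\|g\|_\infty\le1/2$, so $Q_V(g)=\sum_{i\in V}g_i^2\ge4|V||I|\theta^2$. Since $Q_V(g)<|V|n\theta^2$, we get $|I|<n/4$. All bad vectors therefore lie in one Hamming ball of radius $n/4$. By Hoeffding's inequality this ball has probability at most $e^{-n/8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:carry}]
We may assume $2^{-q}\gamma\ge L$. The indices with $\dist(Ny_j,\Z)^2\ge\gamma/(2d)$ contribute at least $\gamma/2$ to $Q(Ny)$, and each contributes at most $1/4$. We can thus choose a $V$-orthogonal set $J$ of such indices with $|J|\ge2^{-q}\gamma$.

Suppose that $1\le|I|\le2L$. Since $|V|\ge2^{-q}d$, we have $Q_V(g)/|V|<2\gamma/(N^2d)$. The map $i\mapsto(\chi_j(i))_{j\in I}$ splits $V$ into $2^s$ fibers of equal size, with $s\le2L$, and $g$ is constant on each. Let $V'$ contain one point from each fiber. For $j\in I$, orthogonality gives
\[
2^{s+1}\lambda_jy_j=\sum_{i\in V'}\chi_j(i)g_i .
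\]
Multiply by the integer $2^{2L-s}$. The triangle inequality and Cauchy--Schwarz then give
\[
\dist(Ny_j,\Z)\le2^{2L-s}\sum_{i\in V'}\dist(g_i,\Z)\le\frac N2\sqrt{\frac{Q_V(g)}{|V|}}<\sqrt{\frac\gamma{2d}},
\]
contrary to $j\in J$. So the Hamming balls of radius $L$ around the bad vectors are disjoint. As in the sphere-packing bound for codes, the bad vectors have probability at most $\binom{|J|}L^{-1}\le(L/|J|)^L$.
\end{proof}

\section{Proof of the moment lemma}\label{app:moments}

\subsection{A contraction estimate}

On $(\R^d)^{\otimes2n}$ let $\mathbf F=F^{\otimes2n}$, $\Pi=\E D^{\otimes2n}$, and $P=\E R^{\otimes2n}$, where $R$ is Haar orthogonal. The operator $\Pi$ projects onto the coordinates indexed by \emph{even} tuples, those in which every index occurs an even number of times. The operator $P$ projects onto the invariant tensors, and $P\Pi=\Pi P=P\mathbf F=\mathbf FP=P$. Hence $\Pi_0=\Pi-P$ is an orthogonal projection. We claim that
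\begin{equation}\label{eq:gap}
\|\Pi_0\mathbf F\Pi_0\|\le Cd^{-1/2}.
\end{equation}

For a pairing $\pi$ of $\{1,\dots,2n\}$, let $I_\pi$ be the set of tuples that are constant on each pair. Let $\Pi_\pi$ be the associated coordinate projection. The unit tensor $\omega_\pi=d^{-n/2}\sum_{i\in I_\pi}e_i$ is invariant.

The union of two pairings $\pi,\pi'$ splits into cycles, and $\Pi_{\pi'}\mathbf F\Pi_\pi$ is a tensor product over these cycles. A cycle with $s$ pairs from each pairing contributes the matrix with entries
\[
\prod_{a=1}^sF_{i_aj_a}F_{i_aj_{a+1}}=d^{-s/2}\prod_{a=1}^sF_{i_a,\,j_a+j_{a+1}},\qquad j_{s+1}=j_1 .
\]
The map $j\mapsto(j_a+j_{a+1})_{a\le s}$ is $d$-to-one onto its image, so this matrix has norm $d^{(1-s)/2}$. If $\pi\ne\pi'$, some cycle has $s\ge2$, and $\|\Pi_{\pi'}\mathbf F\Pi_\pi\|\le d^{-1/2}$. If $\pi=\pi'$, the operator is the projection onto $\omega_\pi$.

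Let $z$ be a unit tensor in the range of $\Pi_0$. Write $z=\sum_\pi z_\pi$ by dividing each entry $z_i$ equally among the pairings with $i\in I_\pi$. Then $|z_\pi|\le1$. Moreover, $z_\pi$ agrees with $z$ on the tuples of $I_\pi$ with $n$ distinct values, which make up all but a fraction $\binom n2/d$ of $I_\pi$. Since $\langle z,\omega_\pi\rangle=0$, Cauchy--Schwarz gives $|\langle z_\pi,\omega_\pi\rangle|\le Cd^{-1/2}$. For a second such tensor $z'$, every term of $\sum_{\pi,\pi'}\langle z'_{\pi'},\mathbf Fz_\pi\rangle$ is therefore $O(d^{-1/2})$. This proves \eqref{eq:gap}.

\subsection{A first bound, and the case of one coordinate}

Put $\mathfrak m(u)=d^n\E\prod_a[T_r(u)]_{k_a}$ and $\bar{\mathfrak m}=d^n\E\prod_aX_{k_a}$. With $z=\bigotimes_aFe_{k_a}$ and $y=\E\,T_1(u)^{\otimes2n}$, we have $\mathfrak m(u)=d^n\langle z,\Pi(\mathbf F\Pi)^{r-2}y\rangle$ and $\bar{\mathfrak m}=d^n\langle z,Py\rangle$. Thus
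\begin{equation}\label{eq:momdiff}
\mathfrak m(u)-\bar{\mathfrak m}=d^n\bigl\langle\Pi_0z,(\Pi_0\mathbf F\Pi_0)^{r-2}\,\Pi_0y\bigr\rangle .
\end{equation}
Every even tuple belongs to some $I_\pi$, so
\[
|\Pi z|^2\le(2n-1)!!\,d^{-n},\qquad |\Pi x^{\otimes2n}|^2\le(2n-1)!!\,\|x\|_4^{4n}\quad(x\in\R^d).
\]
By \eqref{eq:flat}, $|\Pi y|\le Cd^{-n/2}$. Together with \eqref{eq:gap}, this gives
\begin{equation}\label{eq:first}
|\mathfrak m(u)-\bar{\mathfrak m}|\le Cd^{-(r-2)/2}.
\end{equation}
If all the $k_a$ are equal, then $z$ is a tensor power of a unit vector, and
\[
|Pz|^2=\E X_0^{2n}=\frac{(2n-1)!!}{d(d+2)\cdots(d+2n-2)} .
\]
Hence $|\Pi_0z|^2=|\Pi z|^2-|Pz|^2\le Cd^{-n-1}$, and \eqref{eq:momdiff} is $O(d^{-(r-1)/2})$.

\subsection{Only integer powers of $d$ occur}

It remains to round the exponent $(r-2)/2$ in \eqref{eq:first} up to the integer $\lfloor(r-1)/2\rfloor$. We show that
\begin{equation}\label{eq:laurent}
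\mathfrak m(u)=\sum_pc_p(u,k)\,d^{\,p},\qquad|c_p(u,k)|\le C,
\end{equation}
where $p$ ranges over a finite set of integers depending only on $n$ and $r$. The coefficients will be unchanged when $u$ and $k$ are embedded in a larger dimension by appending zero bits to all indices.

Expanding the matrix products, with $i^{r+1}=k$,
\[
\mathfrak m(u)=d^{\,n-nr}\sum_{i^1,\dots,i^r\text{ even}}(-1)^{\sum_{l=1}^r\sum_ai^{l+1}_a\cdot i^l_a}\prod_au_{i^1_a}.
\]
Apply inclusion--exclusion to the sets $I_\pi$. The sum becomes a fixed integer combination of sums in which each $i^l$ is required to be constant on the blocks of a partition $\sigma_l$ whose blocks all have even size.

Fix these partitions and the tuple $i^1=j$. The sum over $i^2,\dots,i^r$ factors over the $m$ bit positions as $\prod_{b=1}^mg(k^{[b]},j^{[b]})$, where $[b]$ extracts the $b$th bit of every index. Collect the free bits with $l$ even into a vector $s$, and those with $l$ odd into a vector $t$. Only consecutive values of $l$ interact, so
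\[
g=\sum_{s,t}(-1)^{s^\top Kt+\ell(s)+\ell'(t)}.
\]
The matrix $K$ over $\mathbb F_2$ depends only on the partitions. The linear forms $\ell,\ell'$ depend on the arguments of $g$ and vanish when both arguments are zero. Summing over $s$ first shows that
\[
|g|\le2^{\dim s}|\ker K|=g(0,0)=2^e
\]
for an integer $e$. The product over bit positions is therefore $d^e\prod_b\bigl(g(k^{[b]},j^{[b]})/g(0,0)\bigr)$. The last product has absolute value at most one and is unaffected by appended zero bits. Finally, the sum of $\prod_a|u_{j_a}|$ over admissible $j$ equals $\prod_{B\in\sigma_1}\sum_iu_i^{|B|}\le1$. This proves \eqref{eq:laurent}.

Now fix unit vectors $u,u'\in\R^d$ and embed them in dimension $d'\to\infty$. By \eqref{eq:first},
\[
\sum_p\bigl(c_p(u,k)-c_p(u',k)\bigr)(d')^p=O\bigl((d')^{-(r-2)/2}\bigr).
\]
The coefficients with $p>-(r-2)/2$ must therefore agree. In the original dimension, \eqref{eq:laurent} then gives $|\mathfrak m(u)-\mathfrak m(u')|\le Cd^{-\lfloor(r-1)/2\rfloor}$. Averaging over uniform $u'$ proves Lemma~\ref{lem:moments}. \qed

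\section{Auxiliary details for the two-stage constants}\label{app:two}

\subsection{Smoothing by a uniform variable}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Fix $B,R\ge1$ and put $\delta=1/(4\sqrt B)$. With $\sinc t=(\sin t)/t$ and $\sup\emptyset=0$, define
\[
\epsilon_d=\sup\bigl\{|\sinc(\pi h\tau)|:\ \delta\le\tau\le R,\ Q(\tau a)\le\log d\bigr\}.
\]
We first show that $\epsilon_d\to0$ in probability.

Suppose $\|\alpha\|_2=1$, so that $\alpha^{(d)}\to\alpha$ in $\ell_2$. Fix $\lambda$. The sums of the first $n$ terms of $a$ and of $f_\lambda$ converge to the same finitely supported law. By orthonormality, the remaining terms are small in $L^2$, uniformly in large $d$, once $n$ is large. Hence $Q(\tau a)/d$ converges to \eqref{eq:limitQ} uniformly on $[\delta,R]$. Any limit point of values $\tau\in[\delta,R]$ with $Q(\tau a)\le\log d$ is thus a positive zero of \eqref{eq:limitQ}. At such a point $h\tau$ is a positive integer and $\sinc(\pi h\tau)=0$. So $\epsilon_d\to0$.

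Suppose $\|\alpha\|_2<1$. Let $p\le d$ be the largest index with $(\alpha_p^{(d)})^2\ge p^{-9/8}$, or $0$ if there is none. Then $p\to\infty$, since otherwise dominated convergence along a subsequence would give $\|\alpha\|_2=1$. Let $n=\lceil p^{1/4}\rceil$ and $J=\{p-n+1,\dots,p\}$. Since $\alpha_j^{(d)}\le j^{-1/2}$, for large $d$ we have
\[
\delta p^{-9/16}\le\tau\alpha_j^{(d)}\le R\sqrt{2/p}\qquad(j\in J,\ \delta\le\tau\le R).
\]
Lemma~\ref{lem:create} applies. For each such $\tau$ it gives $\sqrt{Q(\tau a)/d}\ge\frac\delta2p^{-7/16}$, except with probability $e^{-n/8}$. The left side is $1$-Lipschitz in $\tau$. A union bound over a grid of mesh $1/p$ shows that, with probability tending to one,
\[
Q(\tau a)\ge\delta^2d\,p^{-7/8}/16\ge\delta^2d^{1/8}/16>\log d
\]
throughout $[\delta,R]$. On this event $\epsilon_d=0$.

We now work on the event $\{\kappa(a)\le B,\ h\le B\}$. The characteristic function of $S_a+\eta hU$ is $\phi(t)=\sinc(\eta ht)\prod_i\cos(\eta ta_i)$. Esseen's inequality \cite[Section~XVI.3]{Feller} gives
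\[
\rho_d\le C\sqrt d\int_0^{\pi R\sqrt d}\frac{|\phi(t)-e^{-t^2/2}|}t\,dt+\frac CR
\]
with $C$ absolute. Comparing the factors one at a time gives $|\phi(t)-e^{-t^2/2}|\le C_B(t^2+t^4)/d$, which we use for $t\le\log d$. By \eqref{eq:Q},
\begin{equation}\label{eq:near}
Q(\tau a)\ge\tfrac34d\tau^2\qquad(|\tau|\le\delta),
\end{equation}
so $|\phi(t)|\le e^{-ct^2}$ for $t\le\pi\delta\sqrt d$. The integral up to $\pi\delta\sqrt d$ is thus $o(\eta)$, and so is the remaining contribution of $e^{-t^2/2}$.

On an interval of length $\delta$, let $\tau_0$ minimize $Q(\tau a)$. Subadditivity and \eqref{eq:near} give
\[
4Q(\tau a)\ge Q((\tau-\tau_0)a)\ge\tfrac34d(\tau-\tau_0)^2
\]
on that interval. Hence $\int_\delta^Re^{-Q(\tau a)}d\tau\le C_{B,R}\,\eta$. Splitting according to whether $Q(\tau a)\le\log d$, we find
\[
\int_\delta^R|\phi(\pi\tau\sqrt d)|\,\frac{d\tau}\tau\le C_{B,R}\Bigl(\epsilon_d\,\eta+\frac1d\Bigr).
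\]
So $\rho_d\le C/R+C_{B,R}\,\epsilon_d+o(1)$ on the event considered. Its complement has probability at most $3/B+\Prob(h>B)$. Since $B$ and $R$ are arbitrary, the lemma follows.
\end{proof}

\subsection{The mean spacing}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
We may assume that $\|\alpha\|_2=1$ and that $h$ is not identically zero. Put $\kappa(\lambda)=\E_\xi f_\lambda^4$. Since $\E_\xi f_\lambda^2=1$ and $f_\lambda^4\ge h^2f_\lambda^2$,
\begin{equation}\label{eq:kappa}
\kappa\ge\max\{1,h^2\},\qquad\E\kappa\le3-2\sum_j\alpha_j^4 .
\end{equation}
The second bound is the fourth moment formula for Rademacher sums, together with Fatou's lemma. Write $\lambda^j$ for $\lambda$ with its $j$th sign reversed.

\smallskip
\noindent\textbf{Infinite support.}
Suppose every $\alpha_j$ is positive. If $h(\lambda)>0$, some event $\Omega=\{f_\lambda=t\}$ has positive probability. By Bessel's inequality, $\E_\xi[\xi_j\mathbf 1_\Omega]\to0$, so for large $j$ the sign $\xi_j$ takes both values on $\Omega$ with positive probability. Then $f_{\lambda^j}$ has atoms at both $t\pm2\alpha_j$, which forces $h(\lambda^j)\le4\alpha_j$. Thus $\min\{h(\lambda),h(\lambda^j)\}\to0$ for every $\lambda$. For $\epsilon>0$,
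\[
2\Prob(h\ge\epsilon)-1\le\Prob\bigl(\min\{h(\lambda),h(\lambda^j)\}\ge\epsilon\bigr)\to0 .
\]
Hence $\Prob(h>0)\le1/2$. Cauchy--Schwarz and \eqref{eq:kappa} give $\E h\le\sqrt{3/2}$.

\smallskip
\noindent\textbf{Finite support.}
Suppose exactly $n$ of the $\alpha_j$ are positive. The vector $(\xi_1,\dots,\xi_n)$ is uniform on a group of order $2^s$. By orthonormality, $2^s\alpha_j$ is an integer combination of values of $f_\lambda$. Since $h(\lambda)>0$ for some $\lambda$, we can write $\alpha=z/\sqrt N$, where $z_1,\dots,z_n$ are positive integers with greatest common divisor one and $N=\sum_jz_j^2$.

For every $\lambda$ we then have $h=g/\sqrt N$, where $g=g(\lambda)$ is the greatest common divisor of the values of $\sum_j\lambda_jz_j\xi_j$. It divides each $2^sz_j$, so it is a power of two. Also $g\le\sum_jz_j\le N$. If $N$ is odd, all the values are odd, so $g=1$ and $h\le1$. If $N=2$, then $h\le\sqrt2$.

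In the remaining cases choose $j$ with $z_j$ odd. Reversing $\lambda_j$ changes every value by $2$ modulo $4$, so $g(\lambda)$ and $g(\lambda^j)$ are not both divisible by $4$. There is therefore an event $E$ of probability exactly $1/2$ outside which $g\le2$. By \eqref{eq:kappa} and $\sum_j\alpha_j^4\ge1/N$,
\[
\E[h^2\mathbf 1_E]\le\E\kappa-\frac12\le\frac52-\frac2N,
\qquad\text{so}\qquad
\E h\le\frac1{\sqrt N}+\sqrt{\frac54-\frac1N}.
\]
The last expression is decreasing for $N\ge2$ and equals $\sqrt2$ at $N=8$. This settles $N\ge8$. If $N=6$, then $g\le4$ and $\E h\le3/\sqrt6<\sqrt2$.

If $N=4$, then $z=(1,1,1,1)$ and $h\in\{1,2\}$. We have $h=2$ exactly when $\prod_{j\le4}\lambda_j\xi_j$ is identically $1$, an event of probability $0$ or $1/2$. In the first case $\E h=1$, and the second is the stated exception.
\end{proof}

\end{document}
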